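\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\yex}{y_{\mathrm{ex}}}
\newcommand{\ymg}{y_{\mathrm{mg}}}
\newcommand{\ii}{\mathrm{i}}

\title{Randomized coarse grid corrections for the matrix exponential of
elliptic operators: polynomial accuracy with a bounded number of linear solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of Botchev's coarse grid correction (CGC) method for the matrix
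exponential and the $\varphi$ matrix function contains a term which does not
decrease with the tolerance $\tol$. A randomized two-grid CGC method without
such a term is proposed. It applies to sparse sectorial $N\times N$ matrices
with a weak approximation property, for instance to discretized uniformly
elliptic operators with rough coefficients. Let $h$ be the mesh size and let
$t\geqs h^{2-a}$ and $\tol\geqs h^{b}$ for some fixed $a\in(0,2]$ and $b>0$.
For small $h$, and with probability at least $1-\tol$, the method evaluates
$\exp(-tA)$ and $\varphi(-tA)$ on every vector to accuracy $\tol$, using a
bounded number of inexact fine grid linear solves and $O(N)$ other operations,
setup included. With an optimal preconditioner and fixed $t$, the total work is
$O(N\ln(1/\tol))$, whereas rational approximation with the same preconditioner
gives $O(N\ln^2(1/\tol))$. The results are asymptotic and assume exact arithmetic.
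\end{abstract}

\section{Introduction}
This paper is concerned with the accuracy and the cost of coarse grid
corrections (CGC) for the matrix exponential and the function
$\varphi(z)=(e^z-1)/z$. Actions of these functions are the main operation of
exponential time integrators~\cite{HO10}. In particular, the problem
\begin{equation}\label{ivp}
y'(t)=-Ay(t)+g,\qquad y(0)=v,\qquad A\in\Rr^{N\times N},
\end{equation}
has the solution $\yex(t)=v+t\varphi(-tA)\bar g$, where $\bar g=g-Av$.
We write $\beta=\|\bar g\|$.

The CGC method of Botchev~\cite{Bot21} moves the smooth part of $\bar g$ to a
coarse grid. The main result of~\cite{Bot21}, recalled in~\eqref{old} below,
bounds the error by a term proportional to the tolerance plus a coarse grid
term which the tolerance does not control. No bound on the work is proved there,
and a CGC method with controllable accuracy is named as a topic for further
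research.

We construct such a method and bound its work. The matrix $A$ is assumed to be
sparse and sectorial and to have a weak approximation property, see (A1)--(A3)
in Section~\ref{s:setting}. We need neither symmetry nor any smoothness of the
coefficients or the data. Let $h$ be the mesh size, assumed small, and let
$t\geqs h^{2-a}$ and $h^b\leqs\tol\leqs\frac12$, where $a\in(0,2]$ and $b>0$ are
arbitrary but fixed. We prove (Theorem~\ref{t:main}, Corollary~\ref{c:main}) that,
with probability at least $1-\tol$ and for all $v$ and $g$ simultaneously,
\[
\|\yex(t)-\ymg(t)\|\leqs t\beta\,\tol .
\]
Here $\ymg(t)$ is computed with $O(1)$ inexact solves with a single matrix
$I+\rho^2A$ and $O(N)$ other operations. Given an optimal preconditioner, such
as a multigrid cycle, the total work is
\begin{equation}\label{work}
O\Bigl(N\ln\frac1{\min\{\tol,t\}}\Bigr).
\end{equation}
The same holds for $\exp(-tA)v$. For fixed $t$, or whenever $\tol\leqs t$, this
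is the order of the cost of one multigrid solve to accuracy $\tol$.
Our assumptions are stronger than the semidefiniteness assumed in~\cite{Bot21},
although they cover both test problems of that paper. Our splitting and
prolongation also differ from those used there.

The bound~\eqref{work} should be compared with those for other methods; a recent
survey is~\cite{Survey}. For symmetric $A$, polynomial Krylov subspace methods
need in general a number of steps growing like $\sqrt{t\|A\|}$, see~\cite{HL97}.
Shift-and-invert methods~\cite{EH06} and contour quadratures~\cite{LPS06} need
$O(\ln(1/\tol))$ shifted solves; see~\cite{GS26,XZ26} for recent results on the
underlying rational approximations. If the solves are done by optimally
preconditioned iterations, cf.~\cite{MT11}, the work is $O(N\ln^2(1/\tol))$.
This is the best earlier bound known to us for the present class of matrices,
and no choice of poles makes the degree of the approximation bounded
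(Note~\ref{n:rat}). Nested iteration and the FFT can be cheaper, but they rely
on regularity and on constant coefficients, respectively. For rough
coefficients, the gamblet method reaches grid size accuracy in
$O(N\ln^{3d+1}N)$ operations in dimension $d$~\cite{OZ17}, and multiscale spaces
for parabolic problems are constructed in~\cite{SS20,KKMW25}. For $\tol=h^b$,
our result lowers the work from $O(N\ln^2N)$ to $O(N\ln N)$.

Several ingredients are borrowed. Coarse spaces obtained by restricting smoothed
random vectors to blocks are used in adaptive aggregation~\cite{aSA} and by
L\"uscher~\cite{Lue07}, who observed their approximation power numerically for
the Dirac operator and called it local coherence. We combine them with a
partition of unity~\cite{MB96} and use the analysis of randomized range
finding~\cite{HMT11}, which is applied to local approximation spaces
in~\cite{BS18}. Local low rank approximations are derived from Caccioppoli and
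Poincar\'e type inequalities in~\cite{BL11,Ma23}. Tracking volumes through many
scales is an idea from the theory of harmonic functions of polynomial
growth~\cite{CM97,Li97,Kle10}. Determinants have recently been used by Hauck, Ma
and Peterseim~\cite{HMP26} to bound widths of $A$-harmonic functions on
concentric cubes. Our Lemma~\ref{l:rank} is an estimate of this kind for powers
of a resolvent, in which the rank stays fixed while the ratio of the scales
grows. It is the reason why a bounded number of solves suffices.

The rest of this section recalls the CGC method. Section~\ref{s:setting} contains
the assumptions and preliminary estimates. The new algorithm is described and
analyzed in Section~\ref{s:cgc}. In Section~\ref{s:model} the assumptions are
checked for model problems, and conclusions are drawn in Section~\ref{s:concl}.

\subsection{Basic coarse grid correction concepts}
Let $Q\in\Rr^{N\times n}$ be a prolongation and $\tilde A\in\Rr^{n\times n}$ a
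coarse grid matrix. In~\cite{Bot21} one sets $\tilde g=Q^T\bar g$, computes
$\tilde y(t)\approx t\varphi(-t\tilde A)\tilde g$ and
$\hat y(t)\approx t\varphi(-tA)(\bar g-Q\tilde g)$ with residual norms at most
$\beta\,\tol$, and returns $\ymg(t)=v+\hat y(t)+Q\tilde y(t)$. If the symmetric
parts of $A$ and $\tilde A$ are bounded below by $\bar\omega\geqs0$, then
\cite[Section~3.1]{Bot21}
\begin{equation}\label{old}
\|\yex(t)-\ymg(t)\|\leqs
t\bigl\|(\varphi(-tA)Q-Q\varphi(-t\tilde A))\tilde g\bigr\|
+t\varphi(-t\bar\omega)(\|Q\|+1)\beta\,\tol .
\end{equation}
For $\tol=0$ this is an equality, so the first term cannot be removed by a
sharper analysis. The multigrid version has one such term for each coarsening.

We keep the form $v+\hat y+Q\tilde y(t)$ and make two changes. First, the smooth
part of $\bar g$ is defined by a rational filter, such that the response to the
remaining part is practically stationary at time $t$. Second, $Q$ is adapted to
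$A$, such that its range contains all filtered vectors to high accuracy.

\section{Problem setting and baseline methods}\label{s:setting}
We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the Euclidean inner product and the
associated vector and operator norms, by $\|\cdot\|_F$ the Frobenius norm, and by
$\sigma_1\geqs\sigma_2\geqs\dots$ singular values. For $x\in\Rr^d$, $|x|$ is the
maximum norm, and cubes are parallel to the axes. The $i$th unknown is attached
to a node $x_i\in[0,1]^d$; the nodes need not be distinct. A function $\psi$ on
$\Rr^d$ is identified with the matrix $\operatorname{diag}(\psi(x_i))$. Let
\[
S=\tfrac12(A+A^T),\qquad |u|_S^2=(Su,u),\qquad \|u\|_r^2=\|u\|^2+r^2|u|_S^2 .
\]
We assume that the following holds for some $h\in(0,1]$ and $c_0\geqs2$.
\begin{itemize}
\item[(A1)] \emph{Sparsity.} We have $h^{-d}\leqs c_0N$, and $a_{ij}=0$ if
$|x_i-x_j|>h$. Each row and each column of $A$ has at most $c_0$ nonzero entries,
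and their moduli sum to at most $c_0h^{-2}$.
\item[(A2)] \emph{Sectoriality.}
$|\operatorname{Im}(Au,u)|\leqs c_0\operatorname{Re}(Au,u)$ for all $u\in\Cc^N$.
\item[(A3)] \emph{Weak approximation.} For each $r>0$ one can form, in at most
$c_0N$ operations, a real matrix $P_r$ with orthonormal columns and at most $c_0N$
nonzero entries such that
\[
\|u-P_rP_r^Tu\|\leqs c_0r|u|_S,\qquad u\in\Rr^N,
\]
and any cube of side $\ell$ meets the supports of at most $c_0(1+\ell/r)^d$ columns.
\end{itemize}
Conditions like (A3) are standard in aggregation multigrid~\cite{VBM01}. Typically
$P_r$ is piecewise constant interpolation and (A3) is the Poincar\'e inequality.
To convert a number of solves into a number of operations we use one more
assumption, and we say so explicitly when we do.
\begin{itemize}
\item[(A4)] \emph{Optimal preconditioner.} For each $\rho>0$ there is a symmetric
positive definite matrix $B$, which can be set up and applied in $c_0N$ operations,
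such that the spectrum of $B(I+\rho^2S)$ lies in $[1/c_0,c_0]$.
\end{itemize}
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d$ and
$c_0$, and $C$ may change from line to line. The algorithm may use $d$ and $c_0$.
Arithmetic is exact, and an elementary function value or a Gaussian sample counts
as one operation.

\subsection{Resolvent estimates}
Let $R_r=(I+r^2A)^{-1}$. For real $f$ and $u=R_rf$ we have $\|u\|_r^2=(f,u)$ and
$\|f\|^2\geqs\|u\|^2+\|r^2Au\|^2$. Hence
\begin{equation}\label{contr}
\|R_rf\|\leqs\|R_rf\|_r\leqs\|f\|,\qquad \|I-R_r\|=\|r^2AR_r\|\leqs1 .
\end{equation}
The second part of the next lemma is a weighted version of~\eqref{contr} of
Combes--Thomas type~\cite{CT73}.

\begin{lemma}\label{l:weight}
Let (A1) and (A2) hold, let $r\geqs h$ and $u,f\in\Rr^N$.
\begin{itemize}
\item[(i)] If $|\psi|\leqs1$ and $\psi$ has Lipschitz constant at most $1/r$, then
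$\|\psi u\|_r\leqs C\|u\|_r$.
\item[(ii)] There is $\gamma\in(0,1]$, depending only on $c_0$, such that for each
$\xi\in\Rr^d$ the matrices $W_r=\exp(-\gamma|x-\xi|/r)$ and $R_r'=W_rR_rW_r^{-1}$
satisfy
\[
\|R_r'f\|\leqs\tfrac54\|f\|,\qquad \|R_r'f\|_r\leqs2\|f\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By (A1) and $2|u_iu_j|\leqs u_i^2+u_j^2$,
\begin{equation}\label{schur}
\sum_{i,j}|a_{ij}|\,|x_i-x_j|^2\,|u_iu_j|\leqs c_0\|u\|^2 .
\end{equation}

(i) The functions $\psi_1=\psi/2$ and $\psi_2=(1-\psi^2/4)^{1/2}$ have Lipschitz
constants at most $1/r$, and $\psi_1^2+\psi_2^2=1$. Therefore
\[
|\psi_1u|_S^2+|\psi_2u|_S^2-|u|_S^2
=-\frac12\sum_{i,j}a_{ij}u_iu_j\sum_{l=1}^2\bigl(\psi_l(x_i)-\psi_l(x_j)\bigr)^2
\leqs c_0r^{-2}\|u\|^2 .
\]
As $S$ is positive semidefinite, $|\psi u|_S^2\leqs4|u|_S^2+4c_0r^{-2}\|u\|^2$.

(ii) Let $\phi=\gamma|x-\xi|/r$, $\phi_{ij}=\phi(x_j)-\phi(x_i)$ and
$\Phi=\sum_{i,j}a_{ij}\phi_{ij}u_iu_j$. For $w=e^{2\ii c_0\phi}u$, Taylor's formula
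and~\eqref{schur} give
\[
(Aw,w)=\sum_{i,j}a_{ij}e^{2\ii c_0\phi_{ij}}u_iu_j=|u|_S^2+2\ii c_0\Phi+\zeta,
\qquad |\zeta|\leqs2c_0^3\gamma^2r^{-2}\|u\|^2 .
\]
By (A2), $2c_0|\Phi|-|\zeta|\leqs c_0(|u|_S^2+|\zeta|)$, so that
$|\Phi|\leqs\frac12|u|_S^2+C\gamma^2r^{-2}\|u\|^2$.
The matrix $A'=W_rAW_r^{-1}$ has entries $a_{ij}e^{\phi_{ij}}$, and
$|\phi_{ij}|\leqs1$ whenever $a_{ij}\ne0$. Since $|e^s-1-s|\leqs s^2$ for
$|s|\leqs1$,
\[
(A'u,u)\geqs|u|_S^2+\Phi-c_0\gamma^2r^{-2}\|u\|^2
\geqs\tfrac12|u|_S^2-C\gamma^2r^{-2}\|u\|^2 .
\]
Choose $\gamma\leqs1$ with $C\gamma^2\leqs\frac15$. For
$u=R_r'f=(I+r^2A')^{-1}f$ we obtain
$\frac45\|u\|^2+\frac12r^2|u|_S^2\leqs\|f\|\,\|u\|$, which implies both bounds.
\end{proof}

\subsection{Contour quadrature}
Put $\varphi_0=\exp$ and $\varphi_1=\varphi$. Let $\theta=\arctan c_0$ and
$\vartheta=3\pi/4-\theta/2$, so that $\pi/2<\vartheta<\pi-\theta$, and let
$\Gamma=\{1+se^{\pm\ii\vartheta}:s\geqs0\}$ be oriented upwards. On $\Gamma$ we have
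$|\arg z|\leqs\vartheta$ and $|z|\geqs\sin\vartheta$. For $z\in\Gamma$ and $t>0$ set
$\|u\|_{(z)}^2=|z|\,\|u\|^2+t|u|_S^2$. By (A2), $A=S+\ii Y$ with a Hermitian $Y$
such that $-c_0S\leqs Y\leqs c_0S$. Hence, for complex $u$ and $w$,
\begin{equation}\label{form}
\begin{aligned}
|((zI+tA)u,u)|&\geqs\cos\bigl(\tfrac{\vartheta+\theta}2\bigr)\|u\|_{(z)}^2,\\
|((zI+tA)u,w)|&\leqs(1+c_0)\|u\|_{(z)}\|w\|_{(z)} .
\end{aligned}
\end{equation}
In particular $\|(zI+tA)^{-1}\|\leqs C/|z|$, and Cauchy's formula gives
\begin{equation}\label{cauchy}
\varphi_j(-tA)=\frac1{2\pi\ii}\int_\Gamma e^zz^{-j}(zI+tA)^{-1}\,dz,\qquad j=0,1 .
\end{equation}
Since $tA(zI+tA)^{-1}$ is bounded on $\Gamma$, we get $\|Ae^{-tA}\|\leqs C/t$.
Using this with $t/m$ in place of $t$ gives the first of the bounds
\begin{equation}\label{smooth}
\|A^me^{-tA}\|\leqs(Cm/t)^m,\qquad \|\varphi_j(-tA)\|\leqs1 .
\end{equation}
The second holds because $S$ is positive semidefinite. These facts use only (A2),
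so they also hold for every $\tilde A=Q^TAQ$ with real $Q$.

The following standard construction is not the most economical one, but it is
sufficient on our coarse grid.

\begin{lemma}\label{l:base}
Let (A2) hold, let $t>0$, $0<\delta\leqs\frac12$ and $\ell=\ln(1/\delta)$. For
$z\in\Gamma$ let $B_z$ be symmetric positive definite, with the spectrum of
$B_z(|z|I+tS)$ in $[1/c_0,c_0]$.
\begin{itemize}
\item[(i)] The system $(zI+tA)u=f$ can be solved with relative error $\delta$ in
$\|\cdot\|_{(z)}$ by $O(\ell)$ products with $A$, $A^T$, $B_z$ and vector updates.
\item[(ii)] For $j=0,1$, the vector $\varphi_j(-tA)f$ can be computed with error at
most $\delta\|f\|$ by $O(\ell^3)$ such operations.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By~\eqref{form}, the singular values of $G=B_z^{1/2}(zI+tA)B_z^{1/2}$ lie in
$[1/C,C]$. Starting from $u=0$, iterate
\[
u:=u+C^{-2}B_z(\bar zI+tA^T)B_z\bigl(f-(zI+tA)u\bigr).
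\]
In the variable $B_z^{-1/2}u$ the iteration matrix is $I-C^{-2}G^*G$, whose norm is
at most $1-C^{-4}$. The norm $\|B_z^{-1/2}u\|$ is equivalent to $\|u\|_{(z)}$.

(ii) By a Neumann series, the integrand in~\eqref{cauchy} is analytic and bounded
by $C$ within a distance $c=1/C$ of $\Gamma$. It decays exponentially along
$\Gamma$, so the part $s>C\ell$ contributes at most $\delta/3$. Divide the rest into
$O(\ell)$ segments of length at most $c$. On each segment the Taylor polynomial of
degree $\nu$ at the midpoint has error at most $C2^{-\nu}$. The Clenshaw--Curtis
rule with $\nu+1$ nodes has positive weights and is exact for this polynomial.
Thus $\nu=O(\ell)$ gives a total quadrature error of at most $\delta/3$. There are
$O(\ell^2)$ nodes, and the moduli of the weights sum to $O(\ell)$. It remains to
apply~(i) at each node with accuracy $\delta/(C\ell)$ and, for real $f$, to take the
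real part of the result.
\end{proof}

\section{Coarse grid corrections}\label{s:cgc}
\subsection{A two-grid algorithm with adapted prolongation}
The algorithm has three lengths $r,H,\rho$ as parameters, with
$h\leqs H\leqs\rho$ and $0<r\leqs H$, as well as an integer $m\geqs1$ and a tolerance
$\delta\in(0,\frac12]$. Write $R=R_\rho$. By a \emph{$\delta$-solve} we mean any
procedure, linear or not, which for $f\in\Rr^N$ returns $u\in\Rr^N$ with
\[
\|u-Rf\|_\rho\leqs\delta\|f\| .
\]
Let $f_j$ be obtained from $f$ by $j$ successive $\delta$-solves and let
$e_j=\|f_j-R^jf\|_\rho$. By~\eqref{contr},
$e_j\leqs e_{j-1}+\delta(\|f\|+e_{j-1})$, whence
\begin{equation}\label{inexact}
\|f_j-R^jf\|_\rho\leqs2^j\delta\|f\| .
\end{equation}

The splitting is defined by the matrices
\[
F=\sum_{j=m}^{2m}\binom{2m}jR^j(I-R)^{2m-j},\qquad
D=\rho^2\sum_{j=0}^{m-1}\binom{2m}jR^{j+1}(I-R)^{2m-j-1}.
\]
Since $I-R=\rho^2AR$, the binomial theorem gives
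\begin{equation}\label{split}
I=F+AD .
\end{equation}
The smooth part of $\bar g$ is $F\bar g$, and $D\bar g$ is a steady state for the
remaining part $AD\bar g$. Expanding in powers of $R$, we write
\begin{equation}\label{coef}
F=\sum_{j=1}^{2m}\alpha_jR^j,\qquad D=\rho^2\sum_{j=1}^{2m}\alpha_j'R^j,\qquad
\sum_j|\alpha_j|\leqs9^m,\quad \sum_j|\alpha_j'|\leqs9^m ,
\end{equation}
where the bounds follow from $\sum_j\binom{2m}j2^{2m-j}=9^m$.

The coarse grid consists of $n_c=\lceil1/H\rceil^d$ closed cubes of side $H$, called
cells, which tile $[0,H\lceil1/H\rceil]^d$. Each node is assigned to one cell
containing it. Let $\xi_K$ be the vertices of the cells and $\psi_K$ the associated
piecewise multilinear hat functions, so that $\sum_K\psi_K=I$.

The algorithm is shown in Figure~\ref{f:alg}. It uses $k=2k_0+2$ test vectors, where
$k_0=O(m^d)$ is the number given by Lemma~\ref{l:rank} below. By construction
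$Q^TQ=I$. The range of $Q$ contains every vector $\psi_Ku_l$, because $\psi_K$
vanishes on the cells which do not have $\xi_K$ as a vertex.

\begin{figure}[ht]
\centering
\begin{tabular}{rp{0.85\linewidth}}
\multicolumn{2}{l}{$\ymg(t):=\texttt{RCGC}\,(A,v,g,t)$, with parameters
$r,H,\rho,m,\delta$}\\[1ex]
0. & Setup, independent of $v$ and $g$. Draw a matrix $\Omega$ with $k$ columns and
independent standard Gaussian entries. Apply $m$ successive $\delta$-solves to each
column of $P_r\Omega$, and call the result $U=[u_1,\dots,u_k]$.\\[0.5ex]
 & On each cell compute an orthonormal basis for the span of the restrictions of
$\psi_Ku_l$, where $\xi_K$ is a vertex of the cell and $l\leqs k$. These vectors,
extended by zero, are the columns of $Q$. Set $\tilde A:=Q^TAQ$.\\[1ex]
1. & Fine grid. Set $g_0:=\bar g$ and obtain $g_j$ from $g_{j-1}$ by a
$\delta$-solve, $j=1,\dots,2m$. Set $\tilde g:=Q^T\sum_j\alpha_jg_j$ and
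$\hat y:=\rho^2\sum_j\alpha_j'g_j$.\\[1ex]
2. & Coarse grid. Compute $\tilde y(t)$ with
$\|\tilde y(t)-t\varphi(-t\tilde A)\tilde g\|\leqs t\delta\|\tilde g\|$.\\[1ex]
3. & Return $\ymg(t):=v+\hat y+Q\tilde y(t)$.
\end{tabular}
\caption{The randomized two-grid CGC algorithm}\label{f:alg}
\end{figure}

Any solver is allowed at step~2 as far as the error is concerned. For example, one
may use a Krylov subspace method and stop when the residual norm on $[0,t]$ is at
most $\delta\|\tilde g\|$, see~\cite{BGH13}. To approximate $\exp(-tA)v$ with an
error relative to $\|v\|$ rather than $t\|Av\|$, we use the following
\emph{exponential variant}. Start step~1 from $g_0:=v$, compute $\tilde y(t)$ with
$\|\tilde y(t)-\exp(-t\tilde A)\tilde g\|\leqs\delta\|\tilde g\|$, and return
$Q\tilde y(t)$.

\subsection{Approximation property of the coarse space}
Near one vertex, $R^m$ is close to a matrix of low rank. The essential point of the
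next lemma is that the rank does not depend on $H/\rho$.

\begin{lemma}\label{l:rank}
Let (A1)--(A3) hold. There is an integer $k_0\leqs Cm^d$, determined by $m$, $d$ and
$c_0$, with the following property. For all $h\leqs H\leqs\rho$ and each vertex
$\xi_K$ there is a subspace $\mathcal F_K\subset\Rr^N$ of codimension at most $2k_0$
such that
\[
\|\psi_KR^mf\|_H\leqs C\,2^m(H/\rho)^{m/2}\|f\|,\qquad f\in\mathcal F_K .
\]
\end{lemma}

\begin{proof}
We first factorize $\psi_KR^m$ over intermediate scales. Let
\[
J=\lfloor m\ln(\rho/H)\rfloor,\qquad r_j=\rho\,e^{(j-J)/m},\quad j=0,\dots,J,
\]
so that $r_0\geqs H$ and $r_J=\rho$. Write $W_j,R_j,R_j'$ for the matrices of
Lemma~\ref{l:weight} with $r=r_j$ and $\xi=\xi_K$, and put
$T_j=W_{j-1}R_{j-1}^{-m}R_j^mW_j^{-1}$. The product $T=T_1T_2\cdots T_J$ telescopes
(it is $I$ if $J=0$), and
\begin{equation}\label{fact}
\psi_KR^m=(\psi_KW_0^{-1})\,(R_0')^m\,T\,W_J .
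\end{equation}

Let $\mu=r_{j-1}^2/r_j^2=e^{-2/m}$. Then $R_{j-1}^{-1}R_j=\mu I+(1-\mu)R_j$, and so
\[
T_j=\chi\,\bigl(\mu I+(1-\mu)R_j'\bigr)^m,\qquad
\chi=W_{j-1}W_j^{-1}=\exp\bigl(-\gamma(e^{1/m}-1)|x-\xi_K|/r_j\bigr).
\]
We have $0<\chi\leqs1$, $\|R_j'\|\leqs\frac54$ and
$(\mu+\frac54(1-\mu))^m\leqs(1+\frac1{2m})^m\leqs e^{1/2}$. Expanding the $m$th power
and separating its constant term $\mu^m=e^{-2}$, we find
\begin{equation}\label{Tj}
\|T_j\|\leqs e^{1/2},\qquad T_j=e^{-2}\chi+\chi R_j'G_j
\quad\text{with}\quad\|G_j\|\leqs e^{1/2}.
\end{equation}

Next we show that $\chi R_j'$ is small on a subspace of small codimension. The
function $\chi^+=\max\{\chi-\frac1{40},0\}$ has Lipschitz constant at most $2/r_j$.
As $e^{1/m}-1\geqs1/m$, it vanishes outside a cube of side $2mr_j\ln(40)/\gamma$.
For $u=R_j'f$, Lemma~\ref{l:weight} gives $r_j|\chi^+u|_S\leqs C_1\|f\|$ with
$C_1=C_1(c_0)$. Let $s=r_j/(100c_0C_1)$. By (A3), the equation $P_s^T\chi^+u=0$
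imposes at most
\[
k_0:=\bigl\lceil c_0\bigl(1+200c_0C_1m\ln(40)/\gamma\bigr)^d\bigr\rceil
\]
linear conditions on $f$. If they hold, then
$\|\chi^+u\|\leqs c_0s|\chi^+u|_S\leqs\|f\|/100$, and hence
$\|\chi u\|\leqs(\frac1{100}+\frac1{40}\cdot\frac54)\|f\|\leqs\|f\|/20$.
We may assume $2k_0\leqs N$, since otherwise $\mathcal F_K=\{0\}$ will do. Then
$\sigma_{k_0+1}(\chi R_j')\leqs1/20$, and~\eqref{Tj} yields
\[
\sigma_{k_0+1}(T_j)\leqs e^{-2}+e^{1/2}/20<e^{-3/2},\qquad
\prod_{l=1}^{2k_0}\sigma_l(T_j)\leqs e^{k_0/2}e^{-3k_0/2}=e^{-k_0}.
\]

The product of the $2k_0$ largest singular values is submultiplicative
\cite[Theorem~3.3.4]{HJ91}. Since $\|W_J\|\leqs1$, it follows that
$\sigma_{2k_0}(TW_J)^{2k_0}\leqs e^{-k_0J}$. Thus, on a subspace $\mathcal F_K$ of
codimension at most $2k_0$,
\[
\|TW_Jf\|\leqs e^{-J/2}\|f\|\leqs e^{1/2}(H/\rho)^{m/2}\|f\| .
\]
Finally, $\psi_K$ is supported in $|x-\xi_K|\leqs H\leqs r_0$, so $\psi_KW_0^{-1}$ is
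bounded by $e$ and has Lipschitz constant at most $C/H$. By Lemma~\ref{l:weight},
for any $w$,
\[
\|\psi_KW_0^{-1}(R_0')^mw\|_H\leqs C\|(R_0')^mw\|_{r_0}\leqs C\,2^m\|w\| .
\]
Inserting the last two estimates in~\eqref{fact} completes the proof.
\end{proof}

The subspaces $\mathcal F_K$ are never computed. The same $k$ random vectors serve
all vertices at once.

\begin{lemma}\label{l:approx}
Let (A1)--(A3) hold and $0<\kappa<1$. With probability at least $1-\kappa$, the
matrix $Q$ from step~0 satisfies, for all $f\in\Cc^N$,
\begin{equation}\label{eta}
\min_{w\in\operatorname{range}Q}\|R^mf-w\|_H\leqs C^m\eta\|f\|,\qquad
\eta=\frac r\rho+\frac{(1+1/r)^{2d}}\kappa\Bigl(\bigl(H/\rho\bigr)^{m/2}+\delta\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Real and imaginary parts can be treated separately, so let $f$ be real. Write
$P=P_r$ and $M=(1+1/r)^d$. There are at most $CM$ columns of $P$ and, as $r\leqs H$,
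at most $CM$ vertices. For $u=R(I-PP^T)f$, (A3) gives
\[
\|u\|_\rho^2=(f,(I-PP^T)u)\leqs c_0(r/\rho)\|f\|\,\|u\|_\rho .
\]
By~\eqref{contr} and $H\leqs\rho$ we get
$\|R^m(I-PP^T)f\|_H\leqs c_0(r/\rho)\|f\|$. It remains to approximate $R^mP\zeta$,
where $\zeta=P^Tf$.

Let the columns of $V_K$ be an orthonormal basis of the orthogonal complement of
$\{\zeta':P\zeta'\in\mathcal F_K\}$. Their number $k_K$ is at most $2k_0=k-2$. As $V_K$
does not depend on $\Omega$, the matrix $V_K^T\Omega$ is a $k_K\times k$ standard
Gaussian matrix. It has full row rank almost surely, and its pseudoinverse satisfies
\cite[Proposition~10.1]{HMT11}
\[
\mathbb E\,\|(V_K^T\Omega)^\dagger\|_F^2=\frac{k_K}{k-k_K-1}\leqs k .
\]
Set $Z_K=(V_K^T\Omega)^\dagger V_K^T$, or $Z_K=0$ if $k_K=0$. Then
$V_K^T(I-\Omega Z_K)=0$, that is, $P(I-\Omega Z_K)\zeta\in\mathcal F_K$. By Markov's
inequality, with probability at least $1-\kappa$,
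\[
X:=\|\Omega\|_F^2+\sum_K\|Z_K\|_F^2\leqs CkM/\kappa .
\]
This event depends neither on $f$ nor on the errors made in the solves.

Write $U=R^mP\Omega+\Delta$. By~\eqref{inexact} and the Cauchy--Schwarz inequality,
$\|\Delta c\|_H\leqs2^m\delta\|\Omega\|_F\|c\|$ for all $c\in\Rr^k$. The vector
$w=\sum_K\psi_KUZ_K\zeta$ lies in the range of $Q$, and
\[
R^mP\zeta-w=\sum_K\Bigl(\psi_KR^mP(I-\Omega Z_K)\zeta-\psi_K\Delta Z_K\zeta\Bigr).
\]
We apply Lemma~\ref{l:rank} to the first terms and Lemma~\ref{l:weight}(i) to the
second ones. As $\|\Omega\|_F\|Z_K\|\leqs X$, this gives
\[
\|R^mP\zeta-w\|_H\leqs CM\,2^m(1+X)\bigl((H/\rho)^{m/2}+\delta\bigr)\|f\| .
\]
Since $k\leqs Cm^d\leqs C^m$, estimate~\eqref{eta} follows.
\end{proof}

\subsection{Error of the algorithm}
The next proposition is the counterpart of~\eqref{old}. All of its terms are
controlled by the parameters of the algorithm.

\begin{proposition}\label{p:err}
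Let (A1)--(A3) hold, let $0<\kappa<1$, and let $\eta$ be as in~\eqref{eta}. With
probability at least $1-\kappa$, for all $v,g\in\Rr^N$ and all $t\geqs\rho^2$,
\begin{equation}\label{E}
\|\yex(t)-\ymg(t)\|\leqs t\beta E,\qquad
E=\Bigl(\frac{Cm\rho^2}t\Bigr)^m+C^m\frac{\sqrt t}H\,\eta ,
\end{equation}
and the error of the exponential variant is at most $E\|v\|$.
\end{proposition}

\begin{proof}
Assume that~\eqref{eta} holds. For $z\in\Gamma$ let
\[
u=(zI+tA)^{-1}R^mf,\qquad \tilde u=Q(zI+t\tilde A)^{-1}Q^TR^mf .
\]
Since $Q^TQ=I$, we have $Q^T(zI+tA)(u-\tilde u)=0$. By~\eqref{form},
$\|u-\tilde u\|_{(z)}\leqs C\|u-w\|_{(z)}$ for every $w$ in the range of $Q$. We divide
by $|z|^{1/2}$ and use $|z|\geqs\sin\vartheta$ and $\sqrt t\geqs H$. As
$u=R^m(zI+tA)^{-1}f$, estimate~\eqref{eta} gives
\[
\|u-\tilde u\|\leqs C\frac{\sqrt t}H\min_w\|u-w\|_H
\leqs C^m\frac{\sqrt t}H\,\eta\|f\| .
\]
By~\eqref{contr}, $F=R^mF_1$ with $\|F_1\|\leqs4^m$. Hence~\eqref{cauchy}, for $A$ and
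for $\tilde A$, yields
\begin{equation}\label{gal}
\bigl\|\bigl(\varphi_j(-tA)-Q\varphi_j(-t\tilde A)Q^T\bigr)F\bigr\|
\leqs C^m\frac{\sqrt t}H\,\eta,\qquad j=0,1 .
\end{equation}

Each term in the sums for $D$ and for $I-F=AD$ contains the factor
$(I-R)^m=\rho^{2m}A^mR^m$. By~\eqref{contr} and~\eqref{smooth},
\begin{equation}\label{rough}
\|e^{-tA}D\|\leqs\rho^2\Bigl(\frac{Cm\rho^2}t\Bigr)^m,\qquad
\|e^{-tA}(I-F)\|\leqs\Bigl(\frac{Cm\rho^2}t\Bigr)^m .
\end{equation}
From~\eqref{split} and $t\varphi(-tA)A=I-e^{-tA}$ we obtain
\[
\yex(t)=v+D\bar g+t\varphi(-tA)F\bar g-e^{-tA}D\bar g .
\]
By~\eqref{inexact} and~\eqref{coef},
$\|\hat y-D\bar g\|\leqs36^m\delta\rho^2\beta$ and
$\|\tilde g-Q^TF\bar g\|\leqs36^m\delta\beta$. In particular
$\|\tilde g\|\leqs C^m\beta$. With $\|\varphi(-t\tilde A)\|\leqs1$, $\rho^2\leqs t$ and the
tolerance of step~2, this gives
\[
\bigl\|\ymg(t)-v-D\bar g-tQ\varphi(-t\tilde A)Q^TF\bar g\bigr\|\leqs C^m\delta\,t\beta .
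\]
Now~\eqref{E} follows from the last two displays, \eqref{gal}, \eqref{rough} and
$\delta\leqs\eta$.

In the same way, the output of the exponential variant differs from
$Qe^{-t\tilde A}Q^TFv$ by at most $C^m\delta\|v\|$. Writing
$e^{-tA}v=e^{-tA}Fv+e^{-tA}(I-F)v$ and using~\eqref{gal} with $j=0$
and~\eqref{rough} proves the last claim.
\end{proof}

\subsection{Choice of parameters and computational work}
We now separate the scales $H$, $\rho$ and $\sqrt t$ by a small power of the target
accuracy. A bounded $m$ then reaches this accuracy. At the same time the cells are
so large that the coarse grid problem costs only $O(N)$ operations.

\begin{theorem}\label{t:main}
Let (A1)--(A3) hold. There is $\eps_0\in(0,\frac12]$, depending only on $d$ and $c_0$,
such that the following is true. Let $t>0$, $L=\ln(1/\eps)$, and
\begin{equation}\label{range}
\Bigl(\frac{h^2}{\min\{t,1\}}\Bigr)^p\leqs\eps\leqs\min\{\eps_0,t\}
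\qquad\text{for some}\quad 1\leqs p\leqs\sqrt L .
\end{equation}
With $\lambda=\eps^{-1/(12p)}$, choose
\[
\rho=\frac{\sqrt t}\lambda,\quad H=\frac{\sqrt t}{\lambda^2},\quad r=\eps^2H,\quad
\delta=\eps^{6d+3},\quad m=\lceil24(6d+3)p\rceil .
\]
\begin{itemize}
\item[(i)] With probability at least $1-\eps$, for all $v,g\in\Rr^N$,
\[
\|\yex(t)-\ymg(t)\|\leqs t\beta\eps ,
\]
and the exponential variant returns $\exp(-tA)v$ with error at most $\eps\|v\|$.
\item[(ii)] Step~0 takes $O(p^{d+1})$ $\delta$-solves and $O(p^{2d}N)$ other operations.
In either variant, steps~1--3 can be carried out with $O(p)$ $\delta$-solves and
$O(p^dN)$ other operations.
\item[(iii)] If (A4) holds as well, the total work is $O\bigl(N(p^{d+1}L+p^{2d})\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\tau=t/h^2$. By~\eqref{range},
\begin{equation}\label{large}
\min\{\tau,h^{-2}\}\geqs\lambda^{12}=e^{L/p}\geqs e^{\sqrt L},\qquad
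H/h=\sqrt\tau/\lambda^2\geqs\tau^{1/3}>1 .
\end{equation}
Hence the parameters are admissible, and $t\geqs\rho^2$. Moreover $m\leqs C\sqrt L$
and $k\leqs Cp^d\leqs CL^{d/2}$.

(i) We apply Proposition~\ref{p:err} with $\kappa=\eps$. We have
\[
\sqrt t/H=\lambda^2\leqs\eps^{-1/6},\qquad
1/r=\eps^{-2}\lambda^2t^{-1/2}\leqs\eps^{-3},\qquad
(H/\rho)^{m/2}=\eps^{m/(24p)}\leqs\delta ,
\]
where $t\geqs\eps$ is used in the second estimate. Therefore
$\eta\leqs\eps^2+2\cdot4^d\eps^{-6d-1}\delta\leqs C\eps^2$. If $\eps_0$ is small enough,
then $Cm\leqs e^{\sqrt L/12}\leqs\lambda$, and the first term of $E$ is
$(Cm/\lambda^2)^m\leqs\lambda^{-m}\leqs\eps^2$. Thus
\[
E\leqs\eps^2+e^{C\sqrt L}\eps^{11/6}\leqs\eps ,
\]
again for small enough $\eps_0$.

(ii) Step~0 uses $mk$ solves and step~1 uses $2m$ solves. Each row of $Q$ has at most
$2^dk$ nonzero entries. Hence forming $P_r\Omega$, the Gram--Schmidt process on all
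cells and the assembly of $\tilde A$ take $O(k^2N)$ operations. The remaining part of
steps~1 and~3 takes $O((m+k)N)$ operations, plus $O(m^2)$ for the
coefficients~\eqref{coef}. By (A1) and~\eqref{large}, $N\geqs e^{\sqrt L/2}/c_0$, so
every fixed power of $L$ is $O(N)$. In particular $m^2=O(N)$.

It remains to carry out step~2 in $O(N)$ operations. We apply
Lemma~\ref{l:base}(ii) to $\tilde A$, whose symmetric part is $\tilde S=Q^TSQ$; here
$\ln(1/\delta)=O(L)$. As $H>h$, the matrix $\tilde A$ couples only adjacent cells. A
product with $\tilde A$ or $\tilde A^T$ therefore takes $O(k^2n_c)$ operations. If
$H\geqs1$ then $n_c=1$. Otherwise, by (A1) and~\eqref{large},
\[
n_c\leqs(2/H)^d\leqs CN(h/H)^d\leqs CN\tau^{-d/3}.
\]

Suppose first that $d\geqs2$ and $H<1$. The spectrum of $|z|I+t\tilde S$ lies in
$[|z|,|z|+c_0\tau]$. The Chebyshev iteration provides a polynomial $q$ of degree
$O(\sqrt\tau)$ with $|1-sq(s)|\leqs\frac12$ on this interval, and we take
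$B_z=q(|z|I+t\tilde S)$. The cost of step~2 is then at most
\[
CL^3\sqrt\tau\,k^2n_c\leqs CNL^{3+d}\tau^{-1/6}\leqs CNL^{3+d}e^{-\sqrt L/6}\leqs CN .
\]

If $d=1$ or $H\geqs1$, then $|z|I+t\tilde S$ is block tridiagonal, with blocks of order
at most $2^dk$. We take its inverse as $B_z$ and apply it by Cholesky factorization.
The cost of step~2 is at most
\[
CL^3k^3n_c\leqs CL^{3+3d/2}\bigl(1+Ne^{-\sqrt L/3}\bigr)\leqs CN .
\]

(iii) Apply Lemma~\ref{l:base}(i) with $z=1$ and with $\rho^2$ in place of $t$, so that
$\|\cdot\|_{(z)}=\|\cdot\|_\rho$. Since $\|Rf\|_\rho\leqs\|f\|$, this gives a
$\delta$-solve, and by (A1) and (A4) it takes $O(NL)$ operations.
\end{proof}

\begin{corollary}\label{c:main}
Let (A1)--(A3) hold and fix $a\in(0,2]$ and $b>0$. There are $h_0>0$ and $C_*$,
depending only on $d,c_0,a,b$, with the following property. Let $h\leqs h_0$,
$t\geqs h^{2-a}$ and $h^b\leqs\tol\leqs\frac12$. Then the parameters can be chosen so
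that, with probability at least $1-\tol$, for all $v$ and $g$,
\[
\|\yex(t)-\ymg(t)\|\leqs t\beta\,\tol ,
\]
and the error of the exponential variant is at most $\tol\,\|v\|$. The setup and one
evaluation take at most $C_*$ $\delta$-solves and $C_*N$ other operations. Under (A4)
the total work is at most $C_*N\ln(1/\min\{\tol,t\})$.
\end{corollary}

\begin{proof}
Take $p=\max\{b,2\}/a\geqs1$ and $\eps=\min\{\tol,t,\eps_0,e^{-p^2}\}$. Then
$p\leqs\sqrt L$, and
$(h^2/\min\{t,1\})^p\leqs h^{\max\{b,2\}}\leqs\eps$ if $h_0$ is small enough. Thus
\eqref{range} holds. Since $\tol\leqs\frac12$, the ratio of $L$ to
$\ln(1/\min\{\tol,t\})$ is bounded in terms of $p$ and $\eps_0$.
\end{proof}

Replacing $\tol$ by $\varphi(-t\bar\omega)\tol$, which changes it only by a bounded
factor when $t\bar\omega$ is bounded, gives the error bound
$t\varphi(-t\bar\omega)\beta\,\tol$. This is~\eqref{old} without its first term.

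\begin{note}\label{n:rat}
A uniform scalar rational approximation cannot achieve a bounded number of solves.
By~\cite{GR89}, the error $E_\nu$ of the best uniform approximation to $e^{-x}$ on
$[0,\infty)$ by real rational functions of degree $\nu$ satisfies
$E_\nu^{1/\nu}\to1/9.289\ldots$, so $E_\nu\geqs10^{-\nu}/C$. Suppose that a real rational
function $q$ of degree $\nu$ approximates $e^{-x}$ on $[0,\tau]$ with error $\eps$. For
$x\geqs0$ put $s=x/(1+x/\tau)\in[0,\tau)$. Then $0\leqs e^{-s}-e^{-x}\leqs2/\tau$.
Indeed, $x-s\leqs2s^2/\tau$ if $s\leqs\tau/2$, and $e^{-s}\leqs e^{-\tau/2}$ otherwise.
Since $q(s)$ has degree $\nu$ as a function of $x$, we get $E_\nu\leqs\eps+2/\tau$. For
$\tau=t/h^2$ and under~\eqref{range}, this means $\nu\geqs L/(p\ln10)-C$. Our algorithm
avoids this bound because it uses the spatial locality of $A$.
\end{note}

\begin{note}
If $S\geqs\omega I$ with $\omega>0$, then
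$\|A^{-1}g-t\varphi(-tA)g\|\leqs e^{-t\omega}\|A^{-1}g\|$. Since
Corollary~\ref{c:main} puts no upper limit on $t$, it includes the solution of $Ax=g$
as a special case. For fixed $\omega$, a bound of smaller order than~\eqref{work} on the
whole range of the corollary would thus also improve on the $O(N\ln(1/\tol))$ cost of
multigrid iteration for linear systems. We do not claim an unconditional lower bound.
\end{note}

\section{Model problems}\label{s:model}
\subsection{Heat equation}
Let $A_0$ be the standard $(2d+1)$-point discretization of $-\Delta$ on a uniform grid
in $[0,1]^d$, with Dirichlet, Neumann or periodic boundary conditions. We assume that
the mesh widths in the different directions are comparable, and let $h$ be the largest
one. In the periodic case we replace each coordinate $s$ of a node by
$\min\{s,1-s\}$. Neighbors across the boundary then become close, and a cube
corresponds to at most $2^d$ boxes of the original grid. Assumptions (A1) and (A2) are
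now immediate.

For $r\leqs h$ take $P_r=I$. For $r>h$ divide the original grid into boxes with sides
between $r$ and $2r$, allowing the last box in each direction to be shorter. Let the
columns of $P_r$ be the normalized indicator vectors of the boxes. Summing the discrete
Poincar\'e inequality over the boxes gives
$\|u-P_rP_r^Tu\|^2\leqs Cr^2(A_0u,u)$, and (A3) follows. This covers the periodic 1D
problem and the 3D Dirichlet problem tested in~\cite{Bot21}.

Assumption (A4) asks for a preconditioner for the reaction--diffusion matrix
$I+\rho^2A_0$ which is uniform in $\rho$ and $h$. On uniformly refined grids, such
preconditioners are provided by multigrid and additive multilevel
methods~\cite{OR00,BPV00}.

\subsection{Rough coefficients and nonsymmetric problems}
On the same grid, let $A$ have a stencil of fixed width and satisfy, for a fixed
$\alpha>0$ and all real $u$ and $w$,
\begin{equation}\label{ell}
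(Au,u)\geqs\alpha(A_0u,u),\qquad (Au,w)^2\leqs\alpha^{-2}(A_0u,u)(A_0w,w).
\end{equation}
Then $|a_{ij}|\leqs\|A_0\|/\alpha$, so (A1) holds after $h$ is multiplied by the stencil
width. For a complex vector $u+\ii w$, the imaginary part of the quadratic form is
$(Aw,u)-(Au,w)$, and
\[
|(Aw,u)-(Au,w)|\leqs\alpha^{-2}\bigl((Au,u)+(Aw,w)\bigr),
\]
which is (A2). Since $\alpha A_0\leqs S\leqs\alpha^{-1}A_0$, assumptions (A3) and (A4) carry
over from $A_0$ to $A$, with the same $P_r$ and $B$.

Condition~\eqref{ell} holds for the standard conservative difference scheme for a
diffusion operator with arbitrary edge coefficients in $[\alpha,1/\alpha]$. These may vary
from one edge to the next without any pattern. In the Dirichlet case, bounded
convection and reaction terms can be added as long as the first inequality
in~\eqref{ell} is retained. The second one then follows, with a smaller $\alpha$, from the
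discrete Friedrichs inequality. Note that $c_0$ depends on $\alpha$, so our bounds are not
uniform in the contrast or in the strength of convection.

\section{Conclusions}\label{s:concl}
For matrices satisfying (A1)--(A3), a rational filter and a prolongation built from
random test vectors remove the accuracy restriction of coarse grid corrections. For
$t\geqs h^{2-a}$ and any accuracy polynomial in $h$, the matrix exponential and the
$\varphi$ function are evaluated, with high probability, by a bounded number of linear
solves and $O(N)$ further operations. With an optimal preconditioner and fixed $t$, this
saves a factor $\ln(1/\tol)$ in the work bound of rational approximation.

The constants in our proofs are large, and we have carried out neither numerical
experiments nor a rounding error analysis. Whether small values of $m$ and $k$ give a
competitive method is therefore open. It would also be of interest to find a
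deterministic setup of the same cost, to remove the condition $\eps\leqs t$
from~\eqref{range}, and to decide whether $O(N\ln(1/\eps))$ operations suffice uniformly
in $p$.

\end{document}
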